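# Coverage of Random Weighting Bands for Kernel Density and a Characterization of Dirichlet Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be a sample from a density $f$ that is continuous and positive near a compact interval $I$, and let $f_n$ be the kernel estimator with a smooth, compactly supported kernel $K\ge0$. Its random weighting version is $\hat H_n(x)=h^{-1}\sum_iV_iK((x-X_i)/h)$. Here $V_i=\xi_i/\sum_j\xi_j$, and the $\xi_i$ are i.i.d. with mean 1, variance 1 and an exponential moment. We find the asymptotic probability that the equal-tailed simultaneous band of $\hat H_n$ covers $Ef_n$ on $I$, assuming $h\to0$ and $nh/\log n\to\infty$. For Dirichlet $D(1,\dots,1)$ weights the band is always asymptotically exact. For any other law of $\xi_1$, it is asymptotically exact if and only if $nh/(\log n)^{k/(k-2)}\to\infty$, where $k$ is the first index with $E\xi_1^k\ne k!$. For Dirichlet weights we also find the limiting coverage when $nh/\log n$ tends to a sufficiently large constant.

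**Keywords:** random weighting estimation, kernel density estimation, Bayesian bootstrap, simultaneous confidence band, and large deviations.

## 1. Introduction

The random weighting method, or Bayesian bootstrap, replaces the equal weights of a sample by Dirichlet weights [1, 2]. Gao and Zhong [3] applied it to the kernel density estimator at a fixed point, using the law $D(1,\dots,1)$. A normal limit at a point does not distinguish this law from others with the same mean and variance. Second-order approximation of a centered mean even favours other weights [4]. We ask whether the whole random curve $\hat H_n$ singles out $D(1,\dots,1)$, and we answer through the coverage of the band that contains this curve with conditional probability $1-\alpha$.

Asymptotically exact density bands are usually derived from Gaussian approximation [5–7]. Rio's coupling [6] is accurate enough for this when $nh/\log^3n\to\infty$, whereas uniform consistency needs only $nh/\log n\to\infty$. Matching third moments improves the multiplier bootstrap [8, 9], but multipliers cannot match the fourth moment as well [9]. Imai [10] gives a recent correction for the undercoverage of Studentized bands, and Hall and Owen [11] construct bands by empirical likelihood.

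This paper shows that, for the equal-tailed band, the moments to be matched are $E\xi^j=j!$. These can be matched to every order. Under the conditions of Section 2, successive matches lower the exact threshold for $nh$ through $\log^3n,\ \log^2n,\ \log^{5/3}n,\dots$, and only Dirichlet weights reach $\log n$. We know of no earlier result giving these thresholds, this characterization, or the coverage when $nh\asymp\log n$.

Several ingredients come from earlier work. The band is the construction of Besag et al. [12]; see also Beran [13]. Belomestny et al. [14] give sharp bounds for the tail of a single Dirichlet sum in terms of the empirical likelihood divergence. Mykland [15] observed that empirical likelihood is an ordinary likelihood in its dual parameter, which explains the role of Dirichlet weights here. Our tail estimates use the change of measure of Siegmund and Yakir [16]. For $k=3$, formula (3) below is an analogue of the hyperbolic cosine correction of Fan, Hall and Yao [17] for simultaneous $t$-tests.

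## 2. Theorems

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. and independent of the sample. Put $V_i=\xi_i/\sum_j\xi_j$, with $V_i=1/n$ if the sum vanishes. For $h=h_n\to0$, define

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat H_n(x)=\frac1h\sum_{i=1}^nV_iK\Big(\frac{x-X_i}h\Big).\tag{1}$$

When $\xi$ is standard exponential, $(V_1,\dots,V_n)$ has the law $D(1,\dots,1)$ and $\hat H_n$ is the estimator of [3].

Fix $\alpha\in(0,1)$ and a compact interval $I$ of length $|I|>0$. Write $P^*$ for probability given the sample. For $0<q\le1/2$, let

$$U_q^-(x)=\inf\{z:P^*(\hat H_n(x)\le z)\ge q\},\qquad U_q^+(x)=\sup\{z:P^*(\hat H_n(x)\ge z)\ge q\}.$$

Let $\mathcal B_q$ be the set of functions lying between $U_q^-$ and $U_q^+$ on $I$, and let $\mathcal B_0$ contain all functions. The *random weighting band* is $\mathcal B_{\hat q}$, where

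$$\hat q=\sup\{q\in[0,1/2]:P^*(\hat H_n\in\mathcal B_q)\ge1-\alpha\}.\tag{2}$$

We study its coverage $\Pi_n=P(\mu_n\in\mathcal B_{\hat q})$ under the following conditions.

- (i) $f$ is continuous and positive on a neighbourhood of $I$.
- (ii) $K$ vanishes outside $[-1,1]$, $\int K=1$, and $K''$ exists and is Lipschitz on $\mathbb R$.
- (iii) $E\xi=\operatorname{Var}\xi=1$, and $Ee^{s|\xi|}<\infty$ for some $s>0$.
- (iv) $\mu_n$ is nonrandom and continuous, and $\sup_I|\mu_n-Ef_n|=o\big((nh\log(1/h))^{-1/2}\big)$.

Condition (iv) always allows $\mu_n=Ef_n$. It allows $\mu_n=f$ if $f$ is Hölder of order $\lambda\le1$ and $nh^{1+2\lambda}\log(1/h)\to0$, which holds for the bandwidth used in [3].

Let $k\ge3$ be the least $j$ with $E\xi^j\ne j!$, and put $\beta=1-E\xi^k/k!$. By (iii), $k=\infty$ exactly when $\xi$ is standard exponential.

**Theorem 1.** Suppose (i)–(iv) hold and $nh/\log n\to\infty$.

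(a) For $D(1,\dots,1)$ weights, $\Pi_n\to1-\alpha$.

(b) If $k<\infty$ and $\int K^k\ne0$, then $\Pi_n=(1-\alpha)^{\kappa_n}+o(1)$, where

$$\kappa_n=\frac1{2|I|}\int_I\big(e^{\tau_n(x)}+e^{(-1)^k\tau_n(x)}\big)dx,\qquad \tau_n(x)=\frac{\beta\int K^k}{(\int K^2)^{k/2}}\,\frac{(2\log(1/h))^{k/2}}{(nhf(x))^{k/2-1}}.\tag{3}$$

In particular, $\Pi_n\to1-\alpha$ if and only if $nh/(\log n)^{k/(k-2)}\to\infty$.

Thus, for $K\ge0$, the exponential law is the only law satisfying (iii) whose band is asymptotically exact for all these bandwidths. Poisson and normal weights have $k=3$. Every $k\ge3$ occurs: perturb the exponential density on $[0,1]$ by a small multiple of the shifted Legendre polynomial of degree $k$.

For small $g>0$, let $a=a_\pm(g)$ and $b=b_\pm(g)$ be the small roots, of sign $\pm$, of

$$\int\{aK+(1-aK)\log(1-aK)\}=g,\qquad\int\Big\{\frac{bK}{1-bK}+\log(1-bK)\Big\}=g.\tag{4}$$

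Define

$$A_\pm(g)=\frac{\int a^2K^2/(1-aK)}{-\int aK\log(1-aK)}\Big(\frac1g\int\frac{a^2K'^2}{1-aK}\Big)^{1/2},\qquad B_\pm(g)=\Big(\frac1g\int\frac{b^2K'^2}{(1-bK)^2}\Big)^{1/2}.\tag{5}$$

All four functions extend continuously to $g=0$, with value $(2\int K'^2/\int K^2)^{1/2}$.

**Theorem 2.** Suppose (i), (ii) and (iv) hold and the weights are $D(1,\dots,1)$. There is $\gamma_0=\gamma_0(f,K,I)>0$ such that, if $(\log n)/(nh)\to\gamma\in(0,\gamma_0)$, then

$$\Pi_n\to(1-\alpha)^{\kappa(\gamma)},\qquad\kappa(\gamma)=\frac{\int_I(A_++A_-)(\gamma/f(x))\,dx}{\int_I(B_++B_-)(\gamma/f(x))\,dx}.\tag{6}$$

For the triweight kernel $K(u)=\frac{35}{32}(1-u^2)_+^3$, we have $\kappa(\gamma)>1$ for all small $\gamma>0$. Hence the bandwidth condition in Theorem 1(a) cannot be replaced by $nh\ge C\log n$ for any constant $C$.

## 3. Proof of Theorems

Put

$$m=nh,\qquad t=\sqrt{\log(1/h)},\qquad\varepsilon=t/\sqrt m,\qquad\Psi(u)=e^{-u}1\{u>0\}.$$

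Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. A probability is *negligible* if it is $O(t^{-r})$ for every $r$. The $C^{2,1}$ norm controls a function, its first two derivatives, and the Lipschitz constants of its second derivatives.

We begin with two general lemmas. They concern arbitrary sequences, so their conclusions are uniform whenever their hypotheses are. The first uses Breiman's Fourier approach to local limits [18, Chapter 10].

**Lemma 1.** Let $(Y_i,\tilde Y_i)\in\mathbb R\times\mathbb R^p$ be independent and centered, with $\sum_iE|(Y_i,\tilde Y_i)|^r\le C_rt^2$ for every $r\ge2$. Suppose that for each $A>0$ there is $c_A>0$ such that, for large $n$,

$$\sum_i\big(1-|Ee^{\mathrm isY_i}|^2\big)\ge c_As^2t^2\qquad(|s|\le A).\tag{7}$$

Put $S=\sum Y_i$, $\zeta=t^{-1}\sum\tilde Y_i$ and $\sigma^2=\operatorname{Var}S$. Then $\sigma\asymp t$. Uniformly over real $a$ and quadratic forms $Q$ with bounded coefficients,

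$$E\Psi(S+Q(\zeta)-a)\le Ct^{-1}(1+|a|/t)^{-2},\tag{8}$$

$$E\Psi(S+Q(\zeta)-a)=\varphi_\sigma(a)+o(1/t).\tag{9}$$

**Proof.** Since $1-|Ee^{\mathrm isY}|^2\le s^2\operatorname{Var}Y$, we have $\sigma\asymp t$. Also $\max_i\operatorname{Var}Y_i\le(\sum EY_i^4)^{1/2}=O(t)$. We can therefore split the indices into two groups, each carrying at least a third of $\sigma^2$. By the Berry–Esseen theorem, the sum of the $Y_i$ over either group falls in any given unit interval with probability $O(1/t)$.

Let $\Xi=1+|S|/t+|\zeta|$. Then $\Xi\le\Xi_1+\Xi_2$, where $\Xi_j$ is the same expression for group $j$. Its moments are bounded by Rosenthal's inequality. Conditioning on each group in turn gives

$$\sup_uE[\Xi^r;\,u\le S\le u+1]\le C_r/t.$$

From $\Psi(u)\le C(1+|u|)^{-4}$ we get

$$(1+|a|/t)^2\,\Psi(S+Q(\zeta)-a)\le C\,\Xi^{10}(1+|S-a|)^{-2}.$$

Summing over unit intervals proves (8). It also shows that the event $\{|S-a|+|\zeta|>A\}$ contributes $O(1/A)$ to $tE\Psi$.

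For (9), we may use (8) and pass to a subsequence on which $a/t\to a_0\in\mathbb R$, $\sigma/t\to\sigma_0>0$, and $Q$ converges. By Lyapunov's theorem we may also assume that $(S/t,\zeta)$ tends in law to a Gaussian vector $(S_0,\zeta_0)$. Let $\pi_0$ be the law of $\zeta_0$ given $S_0=a_0$.

Apply $1-\cos(u+v)\ge\frac12(1-\cos u)-\frac12v^2$ to the symmetrized summands. With (7), this gives

$$|Ee^{\mathrm i(sS+b\cdot\zeta)}|^2\le C_b\exp(-c_As^2t^2/2)\qquad(|s|\le A).$$

Let $F$ be continuous and integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence yield

$$tE[F(S-a)e^{\mathrm ib\cdot\zeta}]\to\varphi_{\sigma_0}(a_0)\int F(u)\,du\int e^{\mathrm ib\cdot z}\pi_0(dz).$$

Take $F(u)=e^{\mathrm isu}(\sin^2u+\sin^2\pi u)/u^2$, which has no zeros. By Lévy's continuity theorem, $t$ times the law of $(S-a,\zeta)$ converges vaguely to $\varphi_{\sigma_0}(a_0)\,du\otimes\pi_0$. The discontinuities of the limiting integrand form a null set, and $\int\Psi=1$. Together with the tail bound above, this proves (9). ∎

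For the next lemma, let $p\in\{1,2\}$ and let $\Theta\subset\mathbb R^p$ be a union of two closed boxes whose side lengths and mutual distance are $\asymp1$. Let $\ell=\sum_i\ell_i$ be a sum of independent $C^2$ random functions on $\Theta$. Define

$$\tau(\theta)=\log Ee^{\ell(\theta)},\quad dP_\theta=e^{\ell(\theta)-\tau(\theta)}dP,\quad\bar\ell(\theta)=E_\theta\ell(\theta),\quad\sigma^2(\theta)=\operatorname{Var}_\theta\ell(\theta).$$

The Kullback–Leibler divergence of $P_\theta$ from $P_{\theta'}$ is

$$D_\theta(\theta')=E_\theta[\ell(\theta)-\ell(\theta')]-\tau(\theta)+\tau(\theta').$$

We assume that $\tau$ can be differentiated twice under the expectation, as it can in both applications. Then $D_\theta$ has zero gradient at $\theta$ and Hessian $J(\theta)=\operatorname{Cov}_\theta\nabla\ell(\theta)$. Assume also, uniformly in $\theta,\theta'\in\Theta$:

- (H1) $\sum_iE_\theta|\partial\ell_i(\theta')-E_\theta\partial\ell_i(\theta')|^r\le C_rt^2$ for all $r\ge2$ and all derivatives $\partial$ of order $0$, $1$ or $2$.
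- (H2) The variables $\ell_i(\theta)$ satisfy (7) under $P_\theta$.
- (H3) $\|D_\theta\|_{C^{2,1}}+\|\tau\|_{C^1}+|\bar\ell(\theta)|\le Ct^2$, and $D_\theta(\theta')\ge ct^2|\theta'-\theta|^2$.

**Lemma 2.** Let $\Omega$ be an event, and let $\hat L$ be a random function with $|\hat L-t^2|\le C$ on $\Omega$. Put

$$\mathcal A=\Omega\cap\{\ell(\theta)>\hat L(\theta)\text{ for some }\theta\in\Theta\}.$$

Then

$$P(\mathcal A)=h\int_\Theta e^{\tau(\theta)}R(\theta)\,d\theta,\qquad0\le R\le Ct^{2p}.\tag{10}$$

Suppose further that $|\nabla\tau|\le Ct^{1/2}$. Put $\delta=t^{-0.9}$ and $\omega=t^{p-1}(1+|\bar\ell-t^2|/t)^{-2}$. Call $\theta$ *interior* if its $\delta$-ball lies in $\Theta$.

(a) $R\le Ct^{0.3}\omega$ everywhere, and $R\le C\omega$ at interior points.

(b) Let $\theta$ be interior and $L$ nonrandom. Suppose that, outside an event of negligible $P_\theta$-probability, $\Omega$ holds and $\hat L=L+o(1)$ uniformly on the $\delta$-ball. Then

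$$R(\theta)=e^{t^2-L}(2\pi)^{-p/2}(\det J)^{1/2}\varphi_\sigma(t^2-\bar\ell)+o(t^{p-1}).\tag{11}$$

**Proof.** Let $M=\max_\Theta\ell$ and $\Gamma=e^M/\int_\Theta e^\ell$. As in [16], insert $\int e^\ell/\int e^\ell$ into $E1_{\mathcal A}$. This gives the identity in (10) with

$$R(\theta)=E_\theta[\Gamma e^{t^2-M};\mathcal A].$$

Fix $\theta$ and put $\tilde\ell=\ell-E_\theta\ell$. By (H1), Rosenthal's inequality and Morrey's embedding $W^{2,r}\subset C^{1,1/2}$ for $r\ge4$,

$$E_\theta\|\tilde\ell\|_{C^{1,1/2}}^r\le C_rt^r.$$

Since $\Gamma\le C(1+\|\nabla\ell\|_\infty)^p$, we get $E_\theta\Gamma^2\le Ct^{4p}$. On $\mathcal A$ we have $e^{t^2-M}\le C$, so (10) follows. By Cauchy–Schwarz, events of negligible probability contribute $O(t^{-r})$ to $R$ for every $r$. As $\omega\ge ct^{p-3}$, we may assume $\|\tilde\ell\|_{C^{1,1/2}}\le t^{1.05}$.

For $|u|\ge\delta$, (H3) now gives

$$\ell(\theta+u)-\ell(\theta)\le-ct^2|u|^2+Ct^{1.05}|u|\le-c't^{0.2}.\tag{12}$$

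For $|u|\le\delta$,

$$\ell(\theta+u)=\ell(\theta)+u\cdot\nabla\tilde\ell(\theta)-\tfrac12u^\top Ju+O(t^2\delta^3+t^{1.05}\delta^{3/2}+t^{1/2}\delta),\tag{13}$$

and the remainder tends to zero.

On the $2\delta$-ball, $|\nabla\ell|\le Ct^{1.1}$. Hence $\Gamma\le Ct^{1.1p}$ and $0\le M-\ell(\theta)\le Ct^{0.1}$. It follows that

$$e^{t^2-M}1_{\mathcal A}\le C\sum_{0\le j\le Ct^{0.1}}\Psi(\ell(\theta)-t^2+j).$$

The first bound in (a) follows from (8).

Now let $\theta$ be interior. The quadratic in (13) is maximized at $u=O(t^{-0.95})=o(\delta)$. Thus (12) and (13) give

$$\Gamma=(2\pi)^{-p/2}(\det J)^{1/2}(1+o(1)),\qquad M=\ell(\theta)+Q(\zeta)+o(1),$$

where $\zeta=\nabla\tilde\ell(\theta)/t$ and $Q(\zeta)=\frac12t^2\zeta^\top J^{-1}\zeta$. Since $\mathcal A\subset\{M\ge t^2-C\}$, (8) gives the second bound in (a).

By (12), a crossing of $\hat L$ outside the $\delta$-ball forces one at $\theta$. Under the hypothesis of (b), $\mathcal A$ therefore lies between two events of the form $\{M>L+o(1)\}$. Applying (9) to both proves (11). ∎

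We turn to the kernel estimator, under the hypotheses of either theorem. Thus either $\varepsilon\to0$, or $\xi$ is exponential and $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. Let $\Lambda(s)=\log Ee^{s\xi}$. Then

$$e^{-\Lambda(s)}=1-s+\psi(s),\qquad\psi(s)=\beta s^k+O(s^{k+1}),\tag{14}$$

with $\psi\equiv0$ for exponential $\xi$. In either case, replacing $\Lambda(s)$ by $-\log(1-s)$ changes the quantities of order $t^2$ below by only $o(t^2)$. For finite $k$ this is because $m\varepsilon^3=o(t^2)$.

Rescale by $Z_i=X_i/h$ and $y=x/h$. Let $w_1$ be half the minimum, and $w_2$ twice the maximum, of $(2/(f\int K^2))^{1/2}$ on $I$. Put $W=\{w:w_1\le|w|\le w_2\}$. For $\theta=(w,y)$ with $w\in W$, write

$$s_\theta(z)=\varepsilon wK(y-z).$$

With $d=\min(|\theta-\theta'|,1)$, we have

$$\int(s_\theta-s_{\theta'})^2\ge c\varepsilon^2d^2,\qquad\int|\partial_z(s_\theta-s_{\theta'})^2|\le C\varepsilon^2d^2.\tag{15}$$

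The second bound follows from (ii). If $ww'>0$, the first follows because its left side equals

$$\varepsilon^2\Big\{(w-w')^2\int K^2+ww'\int(K(y-z)-K(y'-z))^2dz\Big\}.$$

If $ww'<0$, use Cauchy–Schwarz and $|\int(s_\theta-s_{\theta'})|\ge2w_1\varepsilon$.

A *cell* is an interval $[j,j+1)$, $j\in\mathbb Z$, that meets $I/h+[-1,1]$. Its discrepancy is

$$\Delta_j=\sup_{0\le u\le1}\Big|\#\{i:j\le Z_i<j+u\}-m\int_j^{j+u}f(hz)\,dz\Big|.$$

Apply Bernstein's inequality to the cell count, and the Dvoretzky–Kiefer–Wolfowitz inequality given that count. This yields

$$P(\Delta_j>Cu\sqrt m)\le Ce^{-u^2}\qquad(1\le u\le2\sqrt m).\tag{16}$$

For Lipschitz $F$ supported in at most six cells, integration by parts gives

$$\Big|\sum_iF(Z_i)-m\int F(z)f(hz)\,dz\Big|\le C\max_j\Delta_j\int|F'|,\tag{17}$$

where the maximum is over those cells.

Fix $T\ge4$. A *block* is a closed interval $\mathcal I\subset I/h$ of length between $4$ and $2T$. Its cells are those meeting $\mathcal I+[-1,1]$. The block is *regular* if these cells have $\Delta_j\le C_1t\sqrt m$, and *typical* if in addition $\Delta_j\le m^{3/4}$. For large $C_1$, (16) shows that all blocks are regular with probability tending to one. Each block is typical outside an event of negligible probability.

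We choose $C_1$ first and then $\varepsilon_0$, both independently of $T$, and set $\gamma_0=\varepsilon_0^2$. Estimates below are uniform over blocks. For each block choose $x\in h\mathcal I$ and put $g=\varepsilon^2/f(x)$, so that $mf(x)=t^2/g$.

Define

$$G(y)=\sum_i\xi_iK(y-Z_i),\quad\Lambda_y(\lambda)=\sum_i\Lambda(\lambda K(y-Z_i)),\quad r_y(\lambda)=\lambda\Lambda_y'(\lambda)-\Lambda_y(\lambda).$$

On a regular block, (17) gives

$$\Lambda_y''(\lambda)=mf(x)\Big(\int K^2\Big)(1+O(\varepsilon)+o(1))\qquad(|\lambda|\le w_2\varepsilon).$$

Since $r_y'=\lambda\Lambda_y''$, the equation $r_y=t^2$ has one root $\nu_\pm(y)$ of each sign in this range, and $\nu_\pm/\varepsilon$ lies well inside $W$. Put $v_\pm(y)=\nu_\pm^2\Lambda_y''(\nu_\pm)\asymp t^2$. Finally, fix $\chi>0$ and set

$$q=q(\chi)=\frac{\sqrt{2\pi}\,\chi h}t,\qquad L_\pm(y)=t^2-\log\frac{2\pi\chi\sqrt{v_\pm(y)}}t.\tag{18}$$

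**Lemma 3.** On a regular block, $\sup_y|m\hat H_n(hy)-G(y)|=o(1/\varepsilon)$ outside an event of $P^*$-probability $O(h^3)$. Moreover,

$$mU_q^\pm(hy)=\frac{L_\pm(y)+\Lambda_y(\nu_\pm)}{\nu_\pm}+o(1/\varepsilon).\tag{19}$$

**Proof.** We have $m\hat H_n(hy)=G(y)/\bar\xi$, where $\bar\xi=n^{-1}\sum\xi_i$. The cells of the block contain $O(m)$ points, and $m\ge t^2$. By Chernoff bounds, $\sup|G|\le Cm$ and $|\bar\xi-1|\le Ct/\sqrt n$ outside an event of probability $O(h^3)$. The first claim follows, since $\varepsilon mt/\sqrt n=t^2\sqrt h\to0$.

Put $\nu=\nu_\pm(y)$ and $s_i=\nu K(y-Z_i)$. Tilt $P^*$ by $e^\ell$, where

$$\ell=\nu G(y)-\Lambda_y(\nu)=\sum_i\{s_i\xi_i-\Lambda(s_i)\}.\tag{20}$$

Under the tilt, $\ell$ has mean $t^2$ and variance $v_\pm$, and the $\xi_i$ are independent with bounded moments. For $|s|\le A$ we also have $1-|Ee^{\mathrm iss_i\xi_i}|^2\ge c_As^2s_i^2$. This follows by Taylor expansion if $\varepsilon\to0$, and from the exponential characteristic function otherwise. As $\sum s_i^2\asymp t^2$, Lemma 1 applies. For $L=t^2+O(1)$ it gives

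$$P^*(\ell>L)=e^{-L}(2\pi v_\pm)^{-1/2}(1+o(1)).$$

At $L=L_\pm+u$ this equals $qe^{-u}(1+o(1))$. Since $h^3=o(q)$, (19) follows. ∎

**Lemma 4.** Let $\mathcal A^*$ be the event that the field (20) exceeds $L_\pm(y)+\delta_n$ for some sign and some $y\in\mathcal I$, where $\delta_n\to0$. On regular blocks, $P^*(\mathcal A^*)\le Ch$. On typical blocks,

$$P^*(\mathcal A^*)=\chi h|\mathcal I|\{B_+(g)+B_-(g)+o(1)\}.\tag{21}$$

**Proof.** Apply Lemma 2 under $P^*$, with $\Theta$ consisting of two copies of $\mathcal I$, one for each sign, placed at distance one. Here $\tau=0$, $\bar\ell=t^2$ and $\sigma^2=v_\pm$.

On a regular block, the function $(w,y)\mapsto t^{-2}r_y(\varepsilon w)$ is bounded in $C^{2,1}$, and its $w$-derivative is bounded away from zero. By implicit differentiation, $w(y)=\nu_\pm(y)/\varepsilon$ is bounded in $C^{2,1}$. Thus each $s_i(\cdot)$ has $C^{2,1}$ norm $O(\varepsilon)$, which gives (H1). Condition (H2) was checked in Lemma 3.

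If $s_i$ and $\tilde s_i$ correspond to two points of $\Theta$, the divergence is

$$\sum_i\{\Lambda(\tilde s_i)-\Lambda(s_i)-\Lambda'(s_i)(\tilde s_i-s_i)\}\asymp\sum_i(\tilde s_i-s_i)^2.$$

Its $C^{2,1}$ norm is $O(m\varepsilon^2)$. By (15) and (17), the last sum is at least $(c-CC_1\varepsilon)t^2d^2$. This proves (H3) for small $\varepsilon_0$. Lemma 2(a) now gives $P^*(\mathcal A^*)\le Ch$, and shows that non-interior points contribute $o(h)$.

On a typical block, (17) gives, for $\lambda\in\varepsilon W$,

$$r_y(\lambda)=\frac{t^2}g\int\Big\{\frac{\lambda K}{1-\lambda K}+\log(1-\lambda K)\Big\}+o(t^2),\qquad\partial_yr_y(\lambda)=o(t^2).$$

The second relation holds because $\int F(K)K'=0$ for every continuous $F$. Hence $\nu_\pm(y)\sim b_\pm(g)$ and $w'(y)=o(1)$. Also $v_\pm/t^2$, and with it $L_\pm$, is constant on the block up to $o(1)$. Another use of (17) gives

$$J=\sum_i\Lambda''(s_i)(\partial_ys_i)^2=t^2\{B_\pm(g)^2+o(1)\}.$$

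By (11) and (18), $R=\chi\sqrt J/t+o(1)$ at interior points. Integration proves (21). ∎

Put $\eta=m\varepsilon^k$. When $k=\infty$, put $\eta=0$ and read the exponential factors in (22) as 1.

**Lemma 5.** Let $\mathcal A$ be the event that $\mathcal I$ is regular and $\mu_n(hy)\notin[U_q^-(hy),U_q^+(hy)]$ for some $y\in\mathcal I$.

(a) If $\eta=O(1)$, then

$$P(\mathcal A)=\chi h|\mathcal I|\{A_+(g)e^{\tau_n(x)}+A_-(g)e^{(-1)^k\tau_n(x)}+o(1)\}.\tag{22}$$

(b) If $\eta\to\infty$, then $P(\mathcal A)\to0$. Moreover, $P(\mathcal A)/h\to0$ if $k$ is even and $\beta<0$, and $P(\mathcal A)/h\to\infty$ otherwise.

**Proof.** The function $\lambda\mapsto(L_\pm+\Lambda_y(\lambda))/\lambda$ has derivative $(r_y(\lambda)-L_\pm)/\lambda^2$. Its minimum over positive $\lambda\in\varepsilon W$ (for the upper sign) and its maximum over negative $\lambda\in\varepsilon W$ (for the lower sign) are therefore attained at $\nu_\pm(1+O(t^{-2}))$. These extreme values differ from (19) by $o(1/\varepsilon)$. Also, $m|\mu_n-Ef_n|=o(1/\varepsilon)$ by (iv).

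It follows that $\mathcal A$ has the form in Lemma 2. Here $\Theta=W\times\mathcal I$, $\Omega$ is the event of regularity, and

$$\ell(\theta)=nEs_\theta(Z_1)-\sum_i\Lambda(s_\theta(Z_i)),\qquad\hat L(w,y)=L_{\operatorname{sgn}w}(y)+o(1).$$

*Hypotheses of Lemma 2.* Under $P_\theta$ the $Z_i$ are i.i.d. with density $e^{-\Lambda(s_\theta(z))}hf(hz)/N_\theta$. By (14),

$$N_\theta=1-Es_\theta(Z_1)+E\psi(s_\theta(Z_1))=1+O(h\varepsilon),$$

$$\tau(\theta)=m\int\psi(s_\theta(z))f(hz)\,dz+O(ht^2).\tag{23}$$

Both estimates hold in $C^{2,1}$, so $\|\tau\|_{C^{2,1}}\le C\eta+o(1)$. In particular, for Dirichlet weights $e^{\ell(\theta)}$ is a likelihood ratio up to a factor $1+o(1)$.

The random part of each $\partial\ell_i(\theta')$ is $O(\varepsilon)$ and is nonzero with probability $O(h)$. This gives (H1).

The variable $Y=\Lambda(s_\theta(Z_1))$ vanishes with $P_\theta$-probability at least $1/2$. So for $|s|\le A$,

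$$1-|E_\theta e^{\mathrm isY}|^2\ge\tfrac12E_\theta(1-\cos sY)\ge cs^2E_\theta[Y^2;|Y|\le1/A]\ge c_As^2h\varepsilon^2.$$

The last step holds because $\{0<|K|<u\}$ has positive measure for every $u>0$. This gives (H2).

Next,

$$E_\theta\ell(\theta')=m\int\{s_{\theta'}-\Lambda(s_{\theta'})e^{-\Lambda(s_\theta)}/N_\theta\}f(hz)\,dz.\tag{24}$$

The expression in braces has $C^{2,1}$ norm $O(\varepsilon^2)$ in $\theta'$. With (23), this gives the upper bounds in (H3). For the lower bound, the divergence for one observation dominates the squared Hellinger distance. Restrict the latter to the supports of $s_\theta$ and $s_{\theta'}$, and use $|\log(N_\theta/N_{\theta'})|\le Ch\varepsilon|\theta-\theta'|$. This gives

$$D_\theta(\theta')\ge cm\int(s_\theta-s_{\theta'})^2-Ch^2t^2|\theta-\theta'|^2,$$

and (15) completes (H3).

The tilt changes expected counts within a cell by at most $Cm\varepsilon=Ct\sqrt m$, with $C$ independent of $C_1$. Inequality (16) also holds for the tilted density. Thus, for large $C_1$, $P_\theta(\Omega^c)$ is negligible.

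*Evaluation of the integral.* Write $s=s_\theta$. From (24) and the tilted density, up to errors $o(t^2)$,

$$\begin{aligned}\bar\ell&=\frac{t^2}g\int\{s+(1-s)\log(1-s)\},&\quad w\,\partial_w\bar\ell&=-\frac{t^2}g\int s\log(1-s),\\ \sigma^2&=\frac{t^2}g\int(1-s)\log^2(1-s),&J&=\frac{t^2}g\int\frac{\nabla s\,\nabla s^\top}{1-s}.\end{aligned}\tag{25}$$

The off-diagonal integral in $J$ has the form $\int F(K)K'$ and vanishes. For each $y$ and each sign of $w$, the function $\bar\ell$ is monotone in $w$ with slope of order $t^2$. It equals $t^2$ at a point where $\varepsilon w\sim a_\pm(g)$, and it differs from $t^2$ by at least $ct^2$ near the endpoints of $W$.

Suppose $\bar\ell(\theta)=t^2+O(t)$. Outside an event of negligible $P_\theta$-probability, the discrepancies from the tilted density are at most $m^{3/4}$. For $|y'-y|\le\delta$, the tilted version of (17) then gives

$$r_{y'}(\varepsilon w)=\frac{t^2}g\int\Big\{\frac s{1-s}+\log(1-s)\Big\}(1-s)+o(t^2)=t^2+o(t^2).$$

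Hence $\nu_\pm(y')\sim\varepsilon w$, the sign being that of $w$. In the same way,

$$v_\pm(y')\sim v:=\frac{t^2}g\int\frac{s^2}{1-s}\sim w^2J_{ww}.$$

So Lemma 2(b) applies with $e^{t^2-L}=2\pi\chi\sqrt v/t$, provided $\eta\le t^{1/2}$.

Assume $\eta\le t^{1/2}$. By Lemma 2(a), non-interior points contribute $o(1)$ to $\int R$. Over interior points, substitute $u=(\bar\ell-t^2)/t$ for $w$. The resulting integrand is at most $C(1+|u|)^{-2}$. Dominated convergence, (11) and (25) give, for the box $\Theta_\pm$ of each sign,

$$\int_{\Theta_\pm}R=\chi|\mathcal I|\,\frac{v\sqrt{J_{yy}}}{t\,w\,\partial_w\bar\ell}\bigg|_{\varepsilon w=a_\pm(g)}+o(1)=\chi|\mathcal I|A_\pm(g)+o(1).\tag{26}$$

*The factor $e^\tau$.* If $k=\infty$, then $\tau=o(1)$. If $k<\infty$, (23) gives, for any size of $\eta$,

$$\tau(\theta)=\beta\eta w^kf(x)\int K^k+o(\eta)+o(1).\tag{27}$$

In that case $\varepsilon\to0$, and the integral (26) concentrates at $w=\pm(2/(f(x)\int K^2))^{1/2}$. For bounded $\eta$, we have $\tau=(\pm1)^k\tau_n(x)+o(1)$ there. This proves (a).

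Now let $\eta\to\infty$. Since $\eta=o(t^2)$, (10) gives $P(\mathcal A)\le Cht^4e^{C\eta}\to0$. By (27), $|\tau|\asymp\eta$, and $\tau$ has constant sign on each box. It is negative on both exactly when $k$ is even and $\beta<0$. When $\eta\le t^{1/2}$, (b) therefore follows from (10) and (26).

When $\eta>t^{1/2}$ and both signs are negative, (10) gives $P(\mathcal A)\le Cht^4e^{-c\eta}=o(h)$. If one sign is positive, choose $\theta$ in that box with $\bar\ell(\theta)=t^2$. Lemma 1 gives

$$P(\mathcal A)\ge he^{\tau(\theta)-C}E_\theta[\Psi(\ell(\theta)-t^2-C);\Omega]\ge che^{c\eta}/t,$$

so $P(\mathcal A)/h\to\infty$. ∎

**Proof of Theorems 1 and 2.** Put $\gamma=\lim\varepsilon^2$, which is zero in Theorem 1. By a subsequence argument we may assume that $\eta$ converges in $[0,\infty]$. Divide $I/h$ into long blocks, of lengths in $[T,2T]$, separated by short blocks of length 4. Different long blocks have disjoint sets of cells.

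We first locate $\hat q$. With probability tending to one, all blocks are regular and a fraction $1-o(1)$ of them are typical. By Lemma 3, up to $P^*$-probability $O(h^2)$, the event $\{\hat H_n\notin\mathcal B_q\}$ lies between two unions of events of the type in Lemma 4. Those belonging to long blocks are conditionally independent. Those belonging to short blocks have total probability $O(1/T)+o(1)$. Letting $n\to\infty$ and then $T\to\infty$ gives

$$P^*(\hat H_n\in\mathcal B_{q(\chi)})\to e^{-\chi\mathbf B}\ \text{ in probability},\qquad\mathbf B=\sum_\pm\int_IB_\pm(\gamma/f).\tag{28}$$

The bands are nested. Hence $\hat q/q(\chi_\alpha)\to1$ in probability, where $\chi_\alpha=-\log(1-\alpha)/\mathbf B$.

We next find the coverage of $\mathcal B_{q(\chi)}$. The weights are exchangeable, so the event in Lemma 5 depends only on the set of sample points in the cells of its block. Consider a union of boundedly many cells, with probability $p_0=O(h)$ and containing $N$ sample points. Relative to the Poisson process with the same mean measure, the sample restricted to this union has density

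$$\frac{n!}{(n-N)!\,n^N}(1-p_0)^{n-N}e^{np_0}.$$

By Stirling's formula this is $1+O(ht^2)$ when $|N-np_0|\le Ct\sqrt m$, which regularity guarantees. Thus, for fixed $r$ and uniformly over distinct long blocks,

$$P(\mathcal A_1\cap\dots\cap\mathcal A_r)=(1+o(1))\prod_{j=1}^rP(\mathcal A_j).\tag{29}$$

Suppose $\eta$ has a finite limit. By (22), (29) and the method of factorial moments, the number of long blocks whose event occurs is asymptotically Poisson. Short blocks again contribute $O(1/T)+o(1)$. Therefore

$$P(\mu_n\in\mathcal B_{q(\chi)})\to e^{-\chi\mathbf A},\qquad\mathbf A=\lim_n\sum_\pm\int_IA_\pm(\gamma/f)\,e^{(\pm1)^k\tau_n}.\tag{30}$$

If $\eta\to\infty$, Lemma 5(b) shows that (30) still holds, with $\mathbf A=0$ or $\infty$. The first case follows from the union bound. In the second, apply (29) to a subfamily of long blocks whose probabilities sum to an arbitrarily large constant plus $o(1)$.

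For any $\chi'<\chi_\alpha<\chi''$, we have $\mathcal B_{q(\chi'')}\subset\mathcal B_{\hat q}\subset\mathcal B_{q(\chi')}$ with probability tending to one. It follows that

$$\Pi_n\to e^{-\chi_\alpha\mathbf A}=(1-\alpha)^{\mathbf A/\mathbf B}.$$

This is (6). Since $A_\pm(0)=B_\pm(0)$, it also gives Theorem 1(a) and (3).

For odd $k$, $\kappa_n$ is the average of $\cosh\tau_n$. For even $k$, it is the average of $e^{\tau_n}$, and $\tau_n$ has a fixed sign. As $|\tau_n|\asymp\eta$ on $I$, in both cases $\kappa_n\to1$ exactly when $\eta\to0$. This is the condition stated in Theorem 1(b). Indeed, both conditions hold along indices with $h\ge n^{-1/2}$, and otherwise $\log(1/h)\asymp\log n$.

It remains to treat the triweight kernel. Put

$$u_j=\frac{\int K^{j+2}}{\int K^2},\qquad d_j=\frac{\int K^jK'^2}{\int K'^2},\qquad z=\pm\Big(\frac{2g}{\int K^2}\Big)^{1/2}.$$

Expanding (4) and (5) gives, with errors $O(|z|^3)$,

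$$\begin{aligned}a/z&=1-\tfrac16u_1z+\big(\tfrac5{72}u_1^2-\tfrac1{12}u_2\big)z^2,\\ b/z&=1-\tfrac23u_1z+\big(\tfrac{10}9u_1^2-\tfrac34u_2\big)z^2,\\ A_\pm(g)/A_\pm(0)&=(a/z)\big\{1+\tfrac12(u_1+d_1)a+\big(\tfrac23u_2-\tfrac14u_1^2+\tfrac14u_1d_1+\tfrac12d_2-\tfrac18d_1^2\big)a^2\big\},\\ B_\pm(g)/B_\pm(0)&=(b/z)\big\{1+d_1b+\tfrac12(3d_2-d_1^2)b^2\big\}.\end{aligned}$$

Odd powers of $z$ cancel when the two signs are added. Consequently,

$$\kappa(\gamma)=1+\frac{2c_K\gamma}{|I|\int K^2}\int_I\frac{dx}{f(x)}+o(\gamma),\qquad c_K=\tfrac43u_2-\tfrac{35}{24}u_1^2+\tfrac{17}{12}u_1d_1+\tfrac38d_1^2-d_2.\tag{31}$$

For the triweight kernel, beta integrals give

$$u_1=\tfrac{14\cdot16\cdot18}{15\cdot17\cdot19},\quad u_2=u_1\tfrac{20\cdot22\cdot24}{21\cdot23\cdot25},\quad d_1=\tfrac{10\cdot12\cdot14}{13\cdot15\cdot17},\quad d_2=d_1\tfrac{16\cdot18\cdot20}{19\cdot21\cdot23}.$$

Thus $c_K=0.336\ldots>0$, and both theorems are proved. ∎

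## 4. Conclusions

Under conditions (i)–(iv), with a nonnegative kernel and $nh/\log n\to\infty$, the first moment of $\xi$ that differs from the exponential one determines exactly when the random weighting band is asymptotically exact. Only $D(1,\dots,1)$ weights work throughout this range. The reason is the identity $e^{-\Lambda(s)}=1-s$, which turns the conditional tail exponent of $\hat H_n$ into an asymptotic log likelihood ratio for the sample. The results concern one dimension and smooth kernels. Rates of convergence, and bandwidths smaller than those in Theorem 2, are not treated.
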